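# Existence, stability and slow drift of multi-clusters in adaptive networks of phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical phase oscillators whose couplings adapt at a small rate $\epsilon$ can separate into clusters with different frequencies. Berner, Schöll and Yanchuk found these multi-clusters explicitly when all clusters are of splay type. For antipodal and mixed type they gave expansions that presuppose existence, and they studied the stability of multi-clusters numerically. We treat any number of antipodal and nonsingular splay clusters, for sufficiently small $\epsilon$, under finitely many nonresonance conditions and an explicit hyperbolicity condition. We prove that antipodal multi-clusters exist and fill invariant tori, and that mixed multi-clusters exist for certain symmetric splay patterns. For antipodal and for splay type we obtain a necessary and sufficient condition for nonlinear stability. It involves only single clusters and pairs. For clusters of at least four oscillators it excludes an explicit interval of size ratios with endpoint $1/2$. For mixed type the same condition gives stability over times of order $\epsilon^{-3}$. On that time scale the splay clusters deform according to an equation that we derive.

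## 1. Introduction

In many oscillatory networks, neuronal networks with synaptic plasticity among them, the links evolve in response to the nodes [5]. This feedback can divide identical oscillators into groups that rotate at different frequencies. A standard model for the effect [1, 13] is

$$\dot\phi_i=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\tag{1.1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+\sin(\phi_i-\phi_j+\beta)\big).\tag{1.2}$$

Here $x=(\phi,\kappa)\in\mathbb T^N\times\mathbb R^{N\times N}$, and the common natural frequency has been removed by a rotating frame. Throughout we write
$$\gamma=\alpha-\beta,\qquad\sigma=\alpha+\beta.$$
The system is equivariant under a common phase shift and under permutations. It is also equivariant under the *flips* $\phi_i\mapsto\phi_i+\pi$, $\kappa_{ij}\mapsto-\kappa_{ij}$, $\kappa_{ji}\mapsto-\kappa_{ji}$, for one $i$ and all $j\ne i$.

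Multi-clusters with hierarchically ordered sizes were observed in [13] and analysed by Berner, Schöll and Yanchuk [6]. That paper constructs multi-clusters of splay type in closed form. Its results on antipodal and mixed type [6, Propositions 3.4, 3.7 and A.4] give an expansion in $\epsilon$ of a solution that is assumed to exist. The linear stability of one-cluster solutions is analysed in [4, 6, 7], and two splay clusters of equal size are proved to be unstable in [4]. We know of no existence proof for general antipodal or mixed multi-clusters of (1.1)–(1.2), and of no general stability criterion for any of the three types.

Feketa, Schaum and Meurer [9, 10] obtain invariant tori and a sufficient stability condition for a related model without phase lag. They take the learning rate small relative to the decay rate of the weights, and their condition concerns each cluster separately. In (1.2) the two rates are equal. The interaction between clusters is then as strong as the decay of the weights, however small $\epsilon$ is.

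Our aim is to remove the existence hypothesis from [6] and to decide stability. Under a nonresonance and a hyperbolicity assumption, and for small $\epsilon$, we prove the following.

1. The uncoupled clusters continue to a locally invariant manifold (Theorem 3.2). It contains invariant tori of antipodal type and, for symmetric patterns, solutions of mixed type that exist for all time.
2. Attraction to this manifold is decided by explicit matrices attached to single clusters and to pairs (Theorem 4.1). This gives a complete stability criterion for antipodal and for splay type, and restrictions on the cluster sizes.
3. In mixed states the splay patterns drift on the time scale $\epsilon^{-3}$ (Theorem 3.5). As a result, many patterns admitted by the expansion in [6] cannot persist (Corollary 4.5).

The tools are classical: averaging and integral manifolds [12], and symmetry arguments for identical oscillators [2, 3]. Averaged inter-cluster weights were used in a reduced description of two-cluster states in [11].

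Section 2 collects facts on single clusters. Section 3 states the existence results and Section 4 treats stability. Section 5 concludes. The longer proofs are in Appendix A.

## 2. Single clusters

Fix a partition of the oscillators into clusters $I_1,\dots,I_M$, $M\ge2$, of sizes $N_\mu$, and put $n_\mu=N_\mu/N$. For $a\in\mathbb T^N$ let $a^\mu$ be its restriction to $I_\mu$, and let $a_{ij}=a_i-a_j$. The mean over a cluster is $\langle\cdot\rangle$, and $P$ subtracts the cluster means. Vectors are multiplied componentwise. The order parameters are $Z_l(a^\mu)=\langle e^{\mathrm ila^\mu}\rangle$ and $R_l=|Z_l|$.

**Definition 2.1.** Each cluster is assigned one of two types. For an *antipodal* cluster let $\Sigma_\mu=\{a^\mu:R_2=1\}$. For a *splay* cluster, $N_\mu\geq3$, let $\Sigma_\mu=\{a^\mu:R_2=0,\ R_4<1\}$. The elements of $\Sigma=\prod_\mu\Sigma_\mu$ are called *patterns*.

For a splay cluster put $E=e^{2\mathrm ia^\mu}$ and $H=\operatorname{span}(\operatorname{Re}E,\operatorname{Im}E)\subset\mathbf 1^\perp$. The nonsingularity condition $R_4<1$ says that $\dim H=2$. Hence $\Sigma_\mu$ is a manifold with tangent space $H^\perp$.

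We identify $\mathbb R^M$ with the vectors that are constant on each cluster. The *rotations* $a\mapsto a+\theta$, $\theta\in\mathbb T^M$, act on $\Sigma$. We write $\Gamma$ for the symmetry group generated by common shifts, flips and permutations within clusters.

Let $\kappa^0_{ij}(a)=-\sin(a_{ij}+\beta)$ within clusters and $\kappa^0_{ij}=0$ between them. For $\epsilon=0$, the pair $(a+\Omega t,\kappa^0(a))$ is a solution, where
$$\Omega_\mu=n_\mu\sin\alpha\sin\beta\quad\text{(antipodal)},\qquad\Omega_\mu=\tfrac12n_\mu\cos\gamma\quad\text{(splay)}.$$
The linearization within a cluster involves the two matrices
$$(J_\mu u)_i=n_\mu\big\langle\sin(a_{ij}+\beta)\cos(a_{ij}+\alpha)(u_i-u_j)\big\rangle_j,$$
$$(B_\mu u)_i=n_\mu\big\langle\sin(a_{ij}+\alpha)\cos(a_{ij}+\beta)(u_i-u_j)\big\rangle_j .$$
The *fast exponents* are the eigenvalues of $J_\mu$ on $\mathbf1^\perp$. If they are nonzero, $J_\mu^{-1}$ denotes the inverse on $\mathbf 1^\perp$. The *internal exponents* are then the eigenvalues of $-J_\mu^{-1}(J_\mu+B_\mu)$, taken on $\mathbf 1^\perp$ for an antipodal cluster and on $H$ for a splay cluster.

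The next lemma is the small-$\epsilon$ form of the one-cluster analysis in [4, 6, 7].

**Lemma 2.2.** (i) *For an antipodal cluster, $J_\mu=n_\mu\cos\alpha\sin\beta\,P$ and $B_\mu=n_\mu\sin\alpha\cos\beta\,P$. If $N_\mu\ge2$, its fast and internal exponents are negative if and only if*
$$\cos\alpha\sin\beta<0,\qquad\sin\sigma<0.\tag{2.1}$$

(ii) *For a splay cluster, $J_\mu=-\frac{n_\mu}2(\sin\gamma\,P+Q_\mu)$ and $B_\mu=\frac{n_\mu}2(\sin\gamma\,P-Q_\mu)$. The matrix $Q_\mu$ vanishes on $H^\perp$, and in the basis $E,\bar E$ of $H\otimes\mathbb C$,*
$$Q_\mu=\frac1{2\mathrm i}\begin{pmatrix}e^{\mathrm i\sigma}&e^{\mathrm i\sigma}\bar Z_4\\-e^{-\mathrm i\sigma}Z_4&-e^{-\mathrm i\sigma}\end{pmatrix}.\tag{2.2}$$
*If $\sin\gamma>0$, its fast and internal exponents have negative real parts if and only if*
$$2\sin\gamma+\sin\sigma>0,\qquad R_4^2<1+2\sin\gamma\sin\sigma.\tag{2.3}$$

*Proof.* The kernels of $J_\mu$ and $B_\mu$ are $\frac12(\sin(2a_{ij}+\sigma)\mp\sin\gamma)$. This gives (i), and the formulas in (ii) with $(Q_\mu u)_i=\langle\sin(2a_{ij}+\sigma)u_j\rangle_j$.

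The eigenvalues $s$ of (2.2) solve $s^2-s\sin\sigma+\frac14(1-R_4^2)=0$, so they are nonzero. We need $\sin\gamma+\operatorname{Re}s>0$ and $\operatorname{Re}\frac{s}{\sin\gamma+s}>0$. For $\sin\sigma\ge0$ these inequalities and (2.3) all hold. For $\sin\sigma<0$, real roots are negative and violate one of the inequalities, while for nonreal roots the inequalities are exactly (2.3). In this case (2.3) also implies $R_4^2<\cos^2\sigma$, so that the roots are nonreal. ∎

## 3. Existence of multi-clusters

Put $\Delta_{\mu\nu}=\Omega_\mu-\Omega_\nu$. Our nonresonance assumption is that, for all distinct $\mu,\nu,\lambda$,
$$\Delta_{\mu\nu}\ne0,\qquad|\Delta_{\mu\nu}|\ne|\Delta_{\mu\lambda}|,\qquad|\Delta_{\mu\nu}|\ne2|\Delta_{\mu\lambda}|\ \text{ if $\lambda$ is antipodal}.\tag{3.1}$$
For two clusters it means only $\Omega_1\neq\Omega_2$.

A perturbation of the weights between two clusters makes their phases oscillate at frequency $\Delta_{\mu\nu}$, with complex amplitudes $u$ and $v$. These oscillations act back on the weights. The feedback is described by the real-linear map $T_{\mu\nu}:(u,v)\mapsto(u',v')$ of $\mathbb C^{N_\mu}\times\mathbb C^{N_\nu}$ given by
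$$\begin{aligned}u'&=G_{\mu\nu}\big\langle e^{\mathrm i\gamma}(u_i+\bar v_j)-e^{\mathrm i(\sigma+2a_{ij})}(\bar u_i+v_j)\big\rangle_{j\in I_\nu},\\ v'&=G_{\nu\mu}\big\langle e^{\mathrm i\gamma}(v_j+\bar u_i)-e^{\mathrm i(\sigma+2a_{ji})}(\bar v_j+u_i)\big\rangle_{i\in I_\mu},\end{aligned}\qquad G_{\mu\nu}=\frac{n_\nu}{4\mathrm i}(\mathrm i\Delta_{\mu\nu}-J_\mu)^{-1}.\tag{3.2}$$

**Definition 3.1.** The *pair exponents* are the eigenvalues of the real matrices $T_{\mu\nu}-\mathbb I$. A pattern is *hyperbolic* if all fast, internal and pair exponents have nonzero real parts. It is *stable* if all these real parts are negative. An open set $\mathcal U\subset\Sigma$ is *admissible* if it is invariant under rotations and $\Gamma$, and its closure is a compact set of hyperbolic patterns.

The exponents are continuous in $a$ and invariant under rotations and $\Gamma$. Hence every hyperbolic pattern lies in an admissible set.

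To write down the first order terms, let $\kappa^1_{ij}=0$ within clusters and put
$$\kappa^1_{ij}=\frac{\cos(a_{ij}+\beta)}{\Delta_{\mu\nu}}\quad(i\in I_\mu,\ j\in I_\nu,\ \mu\neq\nu),\qquad\Omega^1_\mu=-\sum_{\nu\ne\mu}\frac{n_\nu\sin\gamma}{2\Delta_{\mu\nu}},$$
$$p^\mu=\sum_{\nu\ne\mu}\operatorname{Im}p^{\mu\nu},\qquad p^{\mu\nu}=-\frac{n_\nu e^{\mathrm i\sigma}}{2\Delta_{\mu\nu}}\,\overline{Z_2(a^\nu)}\,(2\mathrm i\Delta_{\mu\nu}-J_\mu)^{-1}e^{2\mathrm ia^\mu}.\tag{3.3}$$

**Theorem 3.2.** *Assume (3.1) and let $\mathcal U$ be admissible. For every sufficiently small $\epsilon>0$ there are a Lipschitz embedding*
$$x_\epsilon(a)=\big(a+\epsilon p(a),\ \kappa^0(a)+\epsilon\kappa^1(a)\big)+O(\epsilon^2),\qquad a\in\mathcal U,$$
*and a Lipschitz differential equation on $\mathcal U$,*
$$\dot a=\Omega+\epsilon\Omega^1+\epsilon^2\vartheta(a,\epsilon)+\epsilon^3\zeta(a,\epsilon),\tag{3.4}$$
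*such that $x_\epsilon$ maps solutions of (3.4) to solutions of (1.1)–(1.2). Both are $\Gamma$-equivariant. The vector $\vartheta$ is constant on clusters, $\zeta$ has zero cluster means, and both are bounded uniformly in $a$ and $\epsilon$.*

The assumptions of this theorem remain in force for the rest of the section. We write $\mathcal T_\epsilon(a)=x_\epsilon(a+\mathbb T^M)$.

### 3.1. Splay type and antipodal type

**Corollary 3.3.** *If all clusters have the same type, then $\mathcal T_\epsilon(a)$ is an invariant $M$-torus for every $a\in\mathcal U$. For splay type it consists of explicit solutions from [6, Proposition 3.2]. For antipodal type every solution on it is an exact multi-cluster:*
$$\phi_i(t)=s_\mu(t)+a_i\quad(i\in I_\mu,\ t\in\mathbb R),\qquad\dot s_\mu=\Omega_\mu+O(\epsilon).$$

Proposition 4.2 below makes the hypotheses explicit for antipodal type. If the sizes are nonresonant and none is twice another, they hold for all $(\alpha,\beta)$ outside finitely many curves.

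For antipodal clusters, (3.3) reduces to
$$\operatorname{Im}p^{\mu\nu}=\frac{n_\nu}{4\Delta_{\mu\nu}^2}\cos(2a_{ij}+\sigma),\qquad i\in I_\mu,\ j\in I_\nu .$$
This is the modulation found in [6], with the sign obtained at the end of the proof given there.

### 3.2. Mixed type

For a splay cluster driven by an antipodal one, (3.3) contains the response matrix $J_\mu$. This matrix is absent from the first order formula in [6, Proposition 3.7], so (3.3) corrects that formula.

**Corollary 3.4.** *Let $a\in\mathcal U$ be of mixed type.*

(i) *If $e^{2\mathrm ia_i}$ takes exactly three values on each splay cluster, then $\mathcal T_\epsilon(a)$ is invariant.*

(ii) *Let $M=2$, and let the splay cluster $I_2$ be the rotating wave $a_j=\pi j/N_2$. Then there is a solution that stays within $O(\epsilon^3)$ of $\mathcal T_\epsilon(a)$, and there are frequencies $\Omega^*_\mu=\Omega_\mu+\epsilon\Omega_\mu^1+O(\epsilon^2)$, such that $\phi_i(t)-\Omega^*_\mu t$ is periodic for all $i\in I_\mu$, $\mu=1,2$.*

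Splay patterns as in (i) correspond to triangles with integer sides and perimeter $N_\mu$. They exist for $N_\mu=3$ and for every $N_\mu\ge5$.

Other patterns can move. For a splay cluster $\mu$ with $N_\mu\ge4$ and an antipodal cluster $\nu$, put
$$m_\nu=\sin\gamma+\frac{4\mathrm i\Delta_{\mu\nu}}{n_\mu},\qquad\xi_\nu=2\mathrm im_\nu e^{\mathrm i\sigma}-1,\qquad c_\nu=\frac{n_\nu}{2n_\mu|\Delta_{\mu\nu}|\,\big|m_\nu^2+m_\nu\sin\sigma+\frac14(1-R_4^2)\big|},$$
$$\Lambda_\mu=\sum_{\nu\text{ antipodal}}c_\nu^2\Big(2\xi_\nu\cos\gamma+e^{\mathrm i\sigma}\big(|\xi_\nu|^2+2\xi_\nu+R_4^2\big)\Big).$$
The order parameters here are those of $a^\mu$. Let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp\cap H^\perp$, and define
$$W^\mu(a)=-\frac1{2\sin\gamma}\,\Pi\operatorname{Re}\big(\Lambda_\mu\bar Z_4\,e^{4\mathrm ia^\mu}\big).\tag{3.5}$$
For all other clusters put $W^\mu=0$. Hyperbolicity ensures that no denominator vanishes.

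**Theorem 3.5.** *Let $b(s)$, $0\le s\le s_0$, be a solution of $db/ds=W(b)$ in $\mathcal U$. Then the solution of (3.4) with $a(0)=b(0)$ satisfies*
$$\operatorname{dist}\big(a(t),\,b(\epsilon^3t)+\mathbb T^M\big)=O(\epsilon),\qquad0\le t\le s_0\epsilon^{-3}.$$

## 4. Stability of multi-clusters

**Theorem 4.1.** *Assume (3.1), let $\mathcal U$ be admissible and let $a^*\in\mathcal U$. There are $c,C,\delta_0>0$ such that the following holds for all sufficiently small $\epsilon>0$ and all $0<\delta\le\delta_0$.*

(i) *Let $a^*$ be stable. For every solution with $|x(0)-x_\epsilon(a^*)|\le\delta$ there is a curve $a(t)\in\mathcal U$ such that, for $0\le t\le c\epsilon^{-3}$,*
$$|x(t)-x_\epsilon(a(t))|\le C\delta e^{-c\epsilon t},\qquad\operatorname{dist}(a(t),a^*+\mathbb T^M)\le C(\delta+\epsilon^3t).\tag{4.1}$$

(ii) *Let $a^*$ be stable. In each of the following two cases, (4.1) holds for all $t\geq0$ and without the term $\epsilon^3t$.*

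- *No splay cluster has more than three oscillators. This includes antipodal type. Then $\mathcal T_\epsilon(a^*)$ is exponentially attracting.*
- *All clusters are splay clusters. Then $x(t)$ converges exponentially to one multi-cluster solution with a nearby pattern.*

(iii) *If $a^*$ is not stable, some solution with $|x(0)-x_\epsilon(a^*)|\le\delta$ reaches distance $c$ from $\mathcal T_\epsilon(a^*)$ within time $C\epsilon^{-1}|\log\delta|$.*

Thus a torus from Corollary 3.3 is Lyapunov stable if and only if its pattern is stable. The size $\delta_0$ of the allowed perturbations does not shrink with $\epsilon$. Under our assumptions the theorem also proves that each cluster must be stable on its own, as suggested in [6, Section 4.2].

### 4.1. Conditions on the cluster sizes

**Proposition 4.2.** *Let all clusters be antipodal, assume (3.1), and put $k=\cot\alpha\cot\beta$ and $q=(1-k)\sin^2\alpha$. The patterns are stable if and only if (2.1) holds and, for all $\mu\ne\nu$, the ratio $r=N_\mu/N_\nu$ satisfies*
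$$(1-r)^2>k(1+r^2),\tag{4.2}$$
$$(2r-1)(r-q)>0\quad\text{whenever }N_\mu\ge2.\tag{4.3}$$
*They are hyperbolic if and only if none of (2.1), (4.2), (4.3) degenerates to an equality.*

*Proof.* The sizes are distinct, so some $N_\mu\geq2$ and Lemma 2.2 gives (2.1). After a rotation, $e^{2\mathrm ia_{ij}}=1$. Then $T_{\mu\nu}$ splits into its action on mean-free $u$, on mean-free $v$, and on constant vectors.

On mean-free $u$ it acts in each component by
$$u\mapsto g\,(e^{\mathrm i\gamma}u-e^{\mathrm i\sigma}\bar u),\qquad g^{-1}=4\sin\beta\,(\sin\alpha-\mathrm ire^{-\mathrm i\alpha}).$$
A map $u\mapsto g_1u+g_2\bar u$ has real trace $2\operatorname{Re}g_1$ and determinant $|g_1|^2-|g_2|^2$. The resulting exponents are therefore $-1$ and
$$2\operatorname{Re}(ge^{\mathrm i\gamma})-1=\frac{\sin\alpha\cos\gamma-r\sin(\alpha+\gamma)}{2\sin\beta\,|\sin\alpha-\mathrm ire^{-\mathrm i\alpha}|^2}-1=-\frac{(2r-1)(r-q)}{2|\sin\alpha-\mathrm ire^{-\mathrm i\alpha}|^2}.$$
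Mean-free $v$ gives the same with $\mu$ and $\nu$ exchanged.

On constants, $T_{\mu\nu}$ factors through $d=u+\bar v$, on which it induces
$$d\mapsto\frac{(n_\mu e^{-\mathrm i\gamma}-n_\nu e^{\mathrm i\gamma})d+(n_\nu e^{\mathrm i\sigma}-n_\mu e^{-\mathrm i\sigma})\bar d}{4\Delta_{\mu\nu}}.$$
This map has trace $(1+k)/2$ and determinant $-kr/(1-r)^2$. After subtracting the identity, the trace is $(k-3)/2$ and the determinant is $\frac12\big(1-k\frac{1+r^2}{(1-r)^2}\big)$. A negative determinant gives a saddle. A positive one forces $k<1$, hence a negative trace. ∎

Under (2.1) we have $1-q=\cos\alpha\sin\sigma/\sin\beta>0$. There are thus two regimes. If $k>0$, condition (4.2) forces the ordered sizes to decrease geometrically, so a stable pattern has $O(\log N)$ clusters. If $k\le0$, nonresonant clusters of nearly equal sizes are stable, and no hierarchy is needed.

**Proposition 4.3.** *Let all clusters be splay clusters, assume (3.1), and let $a$ be hyperbolic. Rotate the clusters so that $Z_4(a^\mu)\ge0$ for all $\mu$. Then $a$ is stable if and only if its fast and internal exponents have negative real parts and the following hold for all $\mu\neq\nu$, with $r=N_\mu/N_\nu$.*

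(a) *If $N_\mu\ge4$, then $(2r-1)(r-\cos^2\gamma)>0$.*

(b) *All eigenvalues of the $4\times4$ matrix*
$$\begin{pmatrix}D_{\mu\nu}&0\\0&D_{\nu\mu}\end{pmatrix}^{-1}\begin{pmatrix}e^{\mathrm i\gamma}\mathbb I&-e^{\mathrm i\sigma}F_\nu\\-e^{\mathrm i\sigma}F_\mu&e^{\mathrm i\gamma}\mathbb I\end{pmatrix}$$
*have real part less than $1$. Here, with $Q_\mu$ from (2.2),*
$$D_{\mu\nu}=2(\cos\gamma-re^{-\mathrm i\gamma})\mathbb I+2\mathrm irQ_\mu,\qquad F_\mu=\begin{pmatrix}1&R_4(a^\mu)\\0&0\end{pmatrix}.$$

*Proof.* Since $Z_2=0$ in both clusters, (3.2) becomes
$$u'=G_{\mu\nu}\big(e^{\mathrm i\gamma}(u+\langle\bar v\rangle)-e^{\mathrm i\sigma}e^{2\mathrm ia^\mu}\langle e^{-2\mathrm ia^\nu}v\rangle\big),$$
and symmetrically for $v'$. This preserves the splitting into constants, the spaces $H\otimes\mathbb C$, and their orthogonal complements.

On constants it induces multiplication of $u+\bar v$ by $(n_\mu e^{-\mathrm i\gamma}-n_\nu e^{\mathrm i\gamma})/(4\Delta_{\mu\nu})$, which has real part $1/2$. On the two spaces $H\otimes\mathbb C$ it is the matrix in (b). The complement in cluster $\mu$ has complex dimension $N_\mu-3$. There the map is multiplication by $e^{\mathrm i\gamma}/(2(\cos\gamma-re^{-\mathrm i\gamma}))$, whose real part is
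$$1-\frac{(2r-1)(r-\cos^2\gamma)}{2|\cos\gamma-re^{-\mathrm i\gamma}|^2}.\qquad∎$$

The splay example in [6] has $\alpha=0.3\pi$ and $\beta=0.23\pi$, so $\cos^2\gamma\approx0.95$. By (a), a cluster of at least four oscillators must then be less than half as large as any larger cluster, or else have more than $95\%$ of its size. This gives a quantitative form, for small $\epsilon$, of the hierarchy reported in [6, 13].

Conversely, a sufficiently steep hierarchy is stable for every choice of types.

**Proposition 4.4.** *If antipodal clusters occur, assume (2.1), $\sin\alpha\ne0$ and $\cot\alpha\cot\beta<1$. If splay clusters occur, assume $\cos\gamma\ne0$ and $\sin\gamma>0$, and fix $R_*<1$ such that (2.3) holds for $R_4=R_*$.*

*There is $r_0>0$, depending only on $\alpha,\beta,R_*$, with the following property. If $N_{\mu+1}\le r_0N_\mu$ for all $\mu<M$, then (3.1) holds, and every pattern with $R_4\le R_*$ on its splay clusters is stable.*

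*Proof.* The numbers $\varpi_\mu=\Omega_\mu/n_\mu$ are nonzero and depend only on the type. A violation of (3.1) is a relation of the form $\Omega_\mu=\Omega_\nu$, $2\Omega_\mu=\Omega_\nu+\Omega_\lambda$ or $3\Omega_\mu=\Omega_\nu+2\Omega_\lambda$. For small $r_0$ the largest cluster dominates each of these, so none holds.

By Lemma 2.2 only the pair exponents remain. Let $r=N_\mu/N_\nu\le r_0$, and use the norms $\langle|u|^2\rangle^{1/2}$. By Lemma 2.2 the matrices $J_\nu/n_\nu$ are bounded, and so are their resolvents near $\mathrm i\varpi_\nu$, uniformly in the sizes and in $R_4\le R_*$. Therefore
$$G_{\mu\nu}=(4\varpi_\nu)^{-1}\mathbb I+O(r),\qquad G_{\nu\mu}=O(r).$$
Up to $O(r)$, the map $T_{\mu\nu}$ is thus bounded and block triangular. One diagonal block is zero. The other acts componentwise by
$$u_i\mapsto(4\varpi_\nu)^{-1}\big(e^{\mathrm i\gamma}u_i-e^{\mathrm i(\sigma+2a_i)}\overline{Z_2(a^\nu)}\,\bar u_i\big).$$
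Its eigenvalues have real part $1/2$ if $\nu$ is a splay cluster. They are $0$ and $(1+\cot\alpha\cot\beta)/2<1$ if $\nu$ is antipodal. So the resolvent of the triangular map is bounded on $\{\operatorname{Re}\lambda\ge1\}$, uniformly in the dimension. A perturbation of size $O(r)$ creates no eigenvalue there. ∎

The parameters $\alpha=0.3\pi$, $\beta=-0.4\pi$ of the mixed example in [6] satisfy both sets of assumptions for any $R_*^2<1/2$.

### 4.2. Metastability of mixed states

For mixed type, the time restriction in Theorem 4.1(i) cannot be removed in general.

**Corollary 4.5.** *Assume (3.1), let $a^*$ be a stable pattern of mixed type, and let $\mu$ be a splay cluster with $N_\mu\geq4$.*

(i) *Suppose that $\Lambda_\mu Z_4\ne0$ and that $e^{2\mathrm ia_i^*}$ takes at least five values on $I_\mu$. Then there is $\delta_1>0$ such that, for all small $\epsilon$, no solution stays within distance $\delta_1$ of $\mathcal T_\epsilon(a^*)$ for all $t\ge0$.*

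(ii) *Suppose that cluster $\mu$ is the rotating wave $a^*_j=\pi j/N_\mu$ and that $\operatorname{Im}\Lambda_\mu/\sin\gamma<0$. Then this wave is a linearly unstable equilibrium of the drift field $W^\mu$.*

*In the setting of Proposition 4.4 with $r_0$ small enough, $\operatorname{Im}\Lambda_\mu/\sin\gamma<0$ holds whenever cluster $\mu$ is smaller than all antipodal clusters.*

*Proof.* (i) If $W^\mu(a^*)=0$, a nonzero trigonometric polynomial of degree two vanishes at all $2a_i^*$, $i\in I_\mu$. It has at most four zeros, so $W(a^*)\ne0$.

By (4.1), a solution starting within $\delta_1$ of $\mathcal T_\epsilon(a^*)$ is $O(\epsilon^2)$-close to $x_\epsilon(\mathcal U)$ after a time $O(\epsilon^{-1}|\log\epsilon|)$. Its pattern has then moved by $O(\delta_1)+o(1)$. Appendix A.5 proves Theorem 3.5 for all such solutions. During a further time $s_0\epsilon^{-3}$, with $s_0$ small and fixed, the pattern therefore moves by at least $s_0|W(a^*)|/2$ modulo rotations. Choose $\delta_1$ small compared with this number.

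(ii) At the wave, $Z_2=Z_4=Z_6=0$, so $W^\mu=0$ and $\Pi E^2=E^2$. The linearization of $W^\mu$ factors through $\delta Z_4=4\mathrm i\langle E^2\delta a\rangle$ and induces
$$\delta Z_4\mapsto-\frac{\mathrm i}{\sin\gamma}\big(\bar\Lambda_\mu\,\delta Z_4+\Lambda_\mu Z_8\,\overline{\delta Z_4}\big).$$
Its trace is $-2\operatorname{Im}\Lambda_\mu/\sin\gamma>0$.

For the last assertion, all $|\xi_\nu|$ tend to infinity as $r_0\to0$. Each term of $\Lambda_\mu$ is then a positive multiple of $e^{\mathrm i\sigma}+o(1)$, and $\sin\sigma<0<\sin\gamma$. ∎

## 5. Conclusions

For small $\epsilon$, nonresonant hyperbolic multi-clusters are governed by three time scales. On times of order one the phases respond to the weights. On times of order $\epsilon^{-1}$ the weights evolve, and each pair of clusters imposes its own stability condition. For antipodal and for splay type these two scales decide stability completely. For mixed type there is a third scale, $\epsilon^{-3}$, on which the splay patterns deform. A mixed state can therefore look stationary in a long simulation while its pattern is only transient.

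Several questions remain open. The threshold for $\epsilon$ depends on $N$ and on the other data, and we have not estimated it. Resonant frequencies, frequency differences that vanish with $\epsilon$, and splay clusters with $R_4=1$ are not covered. For $M\ge3$ in the presence of antipodal clusters, we do not show that $\phi_i(t)$ stays at bounded distance from a linear function. Finally, we have not determined the long-time behaviour of the drift (3.5).

## Appendix A. Proofs of the results of Section 3 and of Theorem 4.1

We write $\partial_v$ for the derivative in $a$ along $v$, and $J=\bigoplus_\mu J_\mu$. For $u\in\mathbb R^N$ and $y\in\mathbb R^{N\times N}$ put
$$(\mathcal Sy)_i=\frac1N\sum_jy_{ij}\sin(a_{ij}+\alpha),\qquad(\mathcal Cu)_{ij}=\cos(a_{ij}+\beta)(u_i-u_j).$$
Their restrictions to one cluster and its diagonal block satisfy $\mathcal S_\mu\mathcal C_\mu=B_\mu$. The linearization of (1.1) at $(a,\kappa^0(a))$ is $Ju-\mathcal Sy$.

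If $f(a+\theta)=e^{\mathrm im\cdot\theta}f(a)$ with $m\in\mathbb Z^M$, we call $m\cdot\Omega$ the *frequency* of $f$. A function is *invariant* if $m=0$. It is *oscillating* if it is a finite sum of smooth functions with nonzero frequencies. For oscillating $f$, the equation $\partial_\Omega g=f$ has a unique oscillating solution.

### A.1. An approximately invariant manifold

For $i\in I_\mu$ we have
$$(\mathcal S\kappa^1)_i=\sum_{\nu\ne\mu}\frac{n_\nu}{2\Delta_{\mu\nu}}\Big(\sin\gamma+\operatorname{Im}\big(e^{\mathrm i(\sigma+2a_i)}\overline{Z_2(a^\nu)}\big)\Big).$$
Hence the first order terms of Section 3 satisfy
$$\partial_\Omega\kappa^1_{ij}=-\kappa^0_{ij}-\sin(a_{ij}+\beta),\qquad\Omega^1+\partial_\Omega p=Jp-\mathcal S\kappa^1.\tag{A.1}$$
Define $\kappa^2$ as the oscillating solution of
$$\partial_\Omega\kappa^2=-\partial_{\Omega^1}\kappa^1-\kappa^1-\mathcal Cp.\tag{A.2}$$
To see that it exists, we list the frequencies of the right side, with $\lambda$ ranging over antipodal clusters. In block $(\mu,\mu)$ they are $\pm2\Delta_{\mu\lambda}$, $\lambda\neq\mu$. In block $(\mu,\nu)$ they are $\pm\Delta_{\mu\nu}$, $\pm\Delta_{\mu\nu}\pm2\Delta_{\mu\lambda}$ and $\pm\Delta_{\mu\nu}\pm2\Delta_{\nu\lambda}$. None vanishes, by (3.1).

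Put $K_\epsilon=\kappa^0+\epsilon\kappa^1+\epsilon^2\kappa^2$ and $\omega_\epsilon=\Omega+\epsilon\Omega^1$. By (A.1) and (A.2), the curve $(a+\epsilon p(a),K_\epsilon(a))$ with $\dot a=\omega_\epsilon$ solves (1.1) up to $O(\epsilon^2)$ and (1.2) up to $O(\epsilon^3)$.

If all clusters are splay clusters, then $p=0$ and we use instead the exact solutions of [6]:
$$(K_\epsilon)_{ij}=-\operatorname{Im}\frac{\epsilon e^{\mathrm i(a_{ij}+\beta)}}{\epsilon+\mathrm i(\omega_{\epsilon,\mu}-\omega_{\epsilon,\nu})},\qquad\omega_{\epsilon,\mu}=\Omega_\mu+\sum_{\nu\ne\mu}\frac{n_\nu}2\operatorname{Re}\frac{\epsilon e^{\mathrm i\gamma}}{\epsilon-\mathrm i(\omega_{\epsilon,\mu}-\omega_{\epsilon,\nu})}.$$
The implicit function theorem gives a smooth branch $\omega_\epsilon=\Omega+\epsilon\Omega^1+O(\epsilon^2)$. Then $K_\epsilon=\kappa^0+\epsilon\kappa^1+O(\epsilon^2)$, and both residuals vanish identically.

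### A.2. A normal form

Let $w=(z,y)$, where $z\in\mathbb R^N$ has zero cluster means and $y\in\mathbb R^{N\times N}$. We write $O_2$ for a smooth function of $(a,w,\epsilon)$ that vanishes to second order at $(w,\epsilon)=0$. Let $\mathcal M_0=\{(a,\kappa^0(a)):a\in\Sigma\}$.

**Lemma A.1.** *Near any compact set of hyperbolic patterns, and for small $(w,\epsilon)$, there is a smooth map*
$$X(a,w)=\big(a+\epsilon p+Uy+z,\ K_\epsilon+y+\epsilon Vy\big)$$
*that takes solutions of a smooth system*
$$\dot a=\omega_\epsilon+\ell y+h_0+\epsilon\,\Xi y,\qquad\dot z=Jz+h_1,\qquad\dot y=\epsilon(Ay-\mathcal Cz+h_2)\tag{A.3}$$
*to solutions of (1.1)–(1.2). Here $U,V,\ell,\Xi,A$ are linear maps depending on $a$, and $h_0,h_1,h_2$ are $O_2$. The map and the system are $\Gamma$-equivariant. Moreover:*

(a) *The vectors $\ell y$ and $h_0$ are constant on clusters, and $\Xi y$ is a mean-free tangent vector of $\Sigma$.*

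(b) *The matrix $A$ is invariant under rotations. Apart from $-1$, its eigenvalues are exactly the internal and pair exponents.*

(c) *The map $(\theta,w)\mapsto X(a+\theta,w)$ is a local diffeomorphism at $0$, uniformly in $a$ and $\epsilon$.*

(d) *The vector $(Uy+z,y)$ is tangent to $\mathcal M_0$ if and only if $z=0$ and $y=\partial_\zeta\kappa^0$ for some $\zeta\in T_a\Sigma$. In that case $Ay=-y$.*

The variables $(a,w)$ are redundant when $\dim\Sigma>M$. This lets us avoid charts on $\Sigma$.

*Proof. Step 1: response of the phases.* Let $y^{\mu\mu}$ be the diagonal blocks of $y$. Put $(\ell y)_\mu=-\langle\mathcal S_\mu y^{\mu\mu}\rangle$ and
$$(Uy)^\mu=J_\mu^{-1}P\mathcal S_\mu y^{\mu\mu}+\sum_{\nu\ne\mu}\operatorname{Im}u^{\mu\nu},\qquad u^{\mu\nu}=-n_\nu e^{\mathrm i\alpha}(\mathrm i\Delta_{\mu\nu}-J_\mu)^{-1}\langle y_{ij}e^{\mathrm ia_{ij}}\rangle_{j\in I_\nu}.$$
Since $u^{\mu\nu}$ has frequency $\Delta_{\mu\nu}$, we obtain
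$$\partial_\Omega U+\ell=JU-\mathcal S.\tag{A.4}$$

*Step 2: averaging.* Consider the linear map $y\mapsto-y-\mathcal CUy-\partial_{\ell y}\kappa^1$. Its non-invariant terms have frequencies of the forms $\pm\Delta_{\mu\nu}$, $\pm2\Delta_{\mu\nu}$ and $\pm\Delta_{\mu\nu}\pm\Delta_{\mu\lambda}$, with distinct indices. By (3.1) we can therefore write
$$-y-\mathcal CUy-\partial_{\ell y}\kappa^1=Ly+(\partial_\Omega V)y,\tag{A.5}$$
with $L$ invariant and $V$ oscillating.

On a diagonal block, $L+\mathbb I=-\mathcal C_\mu J_\mu^{-1}P\mathcal S_\mu$. For $i\in I_\mu$, $j\in I_\nu$ and $\mu\neq\nu$,
$$\big((L+\mathbb I)y\big)_{ij}=-\tfrac12\operatorname{Im}\Big(e^{-\mathrm i(a_{ij}+\beta)}\big(u_i^{\mu\nu}+\overline{u_j^{\nu\mu}}\big)\Big).\tag{A.6}$$
So $L$ is a direct sum over single clusters and unordered pairs.

Reversing the order of a product of two linear maps preserves the nonzero eigenvalues and their algebraic multiplicities. For a pair, $L+\mathbb I$ is the map $y\mapsto(u^{\mu\nu},u^{\nu\mu})$ followed by (A.6). Substituting (A.6) into the definition of $u^{\mu\nu}$ shows that the reversed product is (3.2). For a diagonal block, the reversed product is $-J_\mu^{-1}B_\mu$ on $\mathbf1^\perp$.

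Hence, apart from $-1$, the spectrum of $L$ consists of the internal exponents, the pair exponents, and $0$ with algebraic multiplicity
$$\sum_{\mu\text{ splay}}(N_\mu-3)=\dim\Sigma-M.$$

Let $\zeta\in T_a\Sigma$ be mean-free. Then $B_\mu\zeta^\mu=-J_\mu\zeta^\mu$, and $\partial_\zeta\kappa^0$ is block diagonal with blocks $-\mathcal C_\mu\zeta^\mu$. It follows that
$$U\partial_\zeta\kappa^0=\zeta,\qquad L\,\partial_\zeta\kappa^0=0.\tag{A.7}$$
By counting dimensions, $\zeta\mapsto\partial_\zeta\kappa^0$ is an isomorphism onto the generalized kernel of $L$. Let $\Pi_0$ be the spectral projection onto this kernel. Define $\Xi$ by $\partial_{\Xi y}\kappa^0=\Pi_0y$, and put $A=L-\Pi_0$. This gives (b).

For (d), suppose $(Uy+z,y)=(\zeta,\partial_\zeta\kappa^0)$ with any $\zeta\in T_a\Sigma$. By (A.7), $z=\zeta-P\zeta$. This vector is both mean-free and constant on clusters, so it is zero. The converse also follows from (A.7).

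*Step 3: the remainders.* Insert $X$ into (1.1)–(1.2), using (A.3) with $h_0=h_1=h_2=0$.

By Appendix A.1 and (A.4), the residual in (1.1) is $O_2$. The residual in (1.2) is divisible by $\epsilon$, because $\kappa^0$ is invariant under rotations. After division it is $O(\epsilon^2)$ at $w=0$. By (A.5), its part linear in $w$ at $\epsilon=0$ is
$$-y-\mathcal C(Uy+z)-\partial_{\ell y}\kappa^1-\partial_{\Xi y}\kappa^0-(Ay-\mathcal Cz)-(\partial_\Omega V)y=0.$$
So the residuals are $(O_2,\epsilon O_2)$.

At $(w,\epsilon)=0$, the derivative of $X$ in $(\theta,z,y)$ is $(\theta,z,y)\mapsto(\theta+z+Uy,y)$. It is invertible, which proves (c). The residuals can therefore be cancelled by unique corrections to $(\dot\theta,\dot z,\dot y)$, and these are $O_2$. The weight component of this derivative differs from $(\theta,z,y)\mapsto y$ by $\epsilon$ times a smooth map. Hence the correction to $\dot y$ is $\epsilon O_2$. This gives (A.3) and (a). Every step commutes with $\Gamma$. ∎

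### A.3. Proof of Theorem 3.2

We use the following fact [8, Lecture 6]. Suppose a $C^1$ matrix function $A(t)$ on $\mathbb R$ is bounded and its eigenvalues stay at a fixed positive distance from the imaginary axis. If $\sup|\dot A|$ is small enough, then $\dot v=A(t)v$ has an exponential dichotomy. The required smallness and the dichotomy constants depend only on the bound, the distance and the dimension.

Choose a smooth function $\chi$ on $\Sigma$, invariant under rotations and $\Gamma$, such that $\chi=1$ on $\overline{\mathcal U}$ and its support $\mathcal B$ is a compact set of hyperbolic patterns. Replace $\Xi$ by $\chi\Xi$ in (A.3). This changes nothing over $\mathcal U$, and by Lemma A.1(a) the variable $a$ can no longer leave $\mathcal B$.

Let $\mathcal X$ be the set of maps $\Psi:a\mapsto w$ on $\mathcal B$ whose supremum and Lipschitz constant are at most $\epsilon^{3/2}$. It is complete in the supremum norm. For $\Psi\in\mathcal X$ and $a_0\in\mathcal B$, solve the $a$-equation with $w=\Psi(a)$ and $a(0)=a_0$. Along this solution consider
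$$\dot z=Jz+f_1,\qquad\dot y=\epsilon(Ay-\mathcal Cz+f_2).\tag{A.8}$$

The matrices $J$ and $A$ are invariant under rotations, so they change at rate $O(\epsilon^{5/2})$. Apply the quoted fact first to the $z$-equation, and then to the $y$-equation in the time $\epsilon t$. For every bounded $f$ we obtain a unique bounded solution of (A.8), with
$$\sup_t|w|\le C\sup_t|f|,\qquad|w(0)|\le C\sup_te^{-c\epsilon|t|}|f(t)|.\tag{A.9}$$
The constants do not depend on $\epsilon$, $\Psi$ or $a_0$. Take $f_l=h_l(a(t),\Psi(a(t)),\epsilon)$ and define $\hat\Psi(a_0)=w(0)$. Since $h_l=O_2$, we have $\sup|w|\le C\epsilon^2$.

Now compare two data $(\Psi,a_0)$ and $(\Psi',a_0')$. The vector $\omega_\epsilon$ is constant. The rest of the $a$-equation has Lipschitz constant $O(\epsilon^{3/2})$ after substituting $\Psi$. Gronwall's inequality gives
$$|a(t)-a'(t)|\le Ce^{c\epsilon|t|}\big(|a_0-a_0'|+\epsilon^{-1}\|\Psi-\Psi'\|\big).$$
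The difference $w-w'$ solves (A.8) along $a(t)$, with a forcing bounded by $C\epsilon^2|a-a'|+C\epsilon\|\Psi-\Psi'\|$. By (A.9),
$$|\hat\Psi(a_0)-\hat\Psi'(a_0')|\le C\epsilon^2|a_0-a_0'|+C\epsilon\|\Psi-\Psi'\|.$$

So $\Psi\mapsto\hat\Psi$ is a contraction of $\mathcal X$ for small $\epsilon$. Its fixed point satisfies
$$\|\Psi\|+\operatorname{Lip}\Psi\le C\epsilon^2.\tag{A.10}$$
The graph of $\Psi$ is invariant, because bounded solutions of (A.8) are unique. It is $\Gamma$-equivariant, because the fixed point is unique.

Put $x_\epsilon(a)=X(a,\Psi(a))$. Its phase component differs from the identity by $O(\epsilon)$ in the Lipschitz norm, so it is an embedding. The $a$-equation on the graph has the form (3.4), by Lemma A.1(a) and (A.10). ∎

### A.4. Proofs of Corollaries 3.3 and 3.4

For splay type, $h_0,h_1,h_2$ vanish at $w=0$. Hence $\Psi=0$ and $\dot a=\omega_\epsilon$, which gives the explicit solutions.

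In general, suppose $e^{2\mathrm ia_i}=e^{2\mathrm ia_j}$ for two oscillators of one cluster. Then $a$ is fixed by their transposition, combined with both flips if $a_{ij}=\pi$. By equivariance and uniqueness for (3.4), the solution remains fixed by this symmetry, and so does its image under $x_\epsilon$. Thus $\phi_i-\phi_j=a_{ij}$ is constant. This proves Corollary 3.3 for antipodal type.

If $e^{2\mathrm ia_i}$ takes three values on a splay cluster, the three groups therefore stay together. The equation $Z_2=0$ then describes a nondegenerate triangle with fixed side lengths, which can only rotate. This proves Corollary 3.4(i).

For Corollary 3.4(ii), use coordinates $(\theta_1,\theta_2,b)$ near $a+\mathbb T^2$. Here $b$ is the component in $\mathbf1^\perp\cap H^\perp$ of the deviation from the rotated wave. Let $\varsigma\in\Gamma$ act on the splay cluster by
$$(a_1,\dots,a_{N_2})\mapsto(a_2,\dots,a_{N_2},a_1+\pi).$$
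In these coordinates it adds $\pi/N_2$ to $\theta_2$ and applies the cyclic shift $\tau$ to $b$. On mean-free vectors, $\tau-\mathbb I$ is invertible.

Since $\dot\theta_2-\dot\theta_1=\Delta_{21}+O(\epsilon)\neq0$, the solution through $(0,0,b)$ reaches $\theta_2-\theta_1=\pi/N_2$ at a bounded time $t_*$, possibly negative. Its last coordinate is then $b+\epsilon^3f(b)$, with $f$ continuous and bounded. Brouwer's theorem gives a solution $b=O(\epsilon^3)$ of
$$b=\epsilon^3(\tau-\mathbb I)^{-1}f(b).$$
The corresponding orbit satisfies $a(t+t_*)=\varsigma a(t)$ up to a fixed common shift. Since $\varsigma^{2N_2}$ is the identity, the claim follows. ∎

### A.5. Proof of Theorem 3.5

We prove the statement for any solution of (A.3) over $\mathcal U$ with $w=O(\epsilon^2)$. Along such a solution, $\dot a$ has the form (3.4), and
$$\phi=a+\epsilon p+\epsilon^2\psi,\qquad\kappa=K_\epsilon+\epsilon^2Y,$$
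with $\vartheta,\zeta,\psi,Y$ bounded and $\dot Y=O(\epsilon)$.

Let $[\,\cdot\,]$ be the average over a time interval of length $\epsilon^{-2}$. On this interval, invariant functions of $a$ change by $O(\epsilon)$. For smooth $g$ we have $\frac d{dt}g(a)=\partial_\Omega g+O(\epsilon)$. Integration by parts therefore gives $[\partial_\Omega g]=O(\epsilon)$ and $[Y\partial_\Omega g]=O(\epsilon)$. In particular, oscillating terms average to $O(\epsilon)$, also when multiplied by $Y$.

Fix a splay cluster $\mu$ with $N_\mu\geq4$, and write $p_{ij}=p_i-p_j$. At order $\epsilon^3$, the diagonal block of (1.2) reads
$$-\mathcal C_\mu\zeta+\partial_{\Omega^1}\kappa^2+\epsilon^{-1}\dot Y=-\kappa^2-Y-\mathcal C_\mu\psi+\tfrac12\sin(a_{ij}+\beta)p_{ij}^2+O(\epsilon).$$
Since $Y$ is bounded, $[\dot Y]=O(\epsilon^2)$. Averaging gives
$$[Y^{\mu\mu}]=\mathcal C_\mu([\zeta]-[\psi])+\tfrac12\sin(a_{ij}+\beta)[p_{ij}^2]+O(\epsilon).\tag{A.11}$$

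At order $\epsilon^2$, equation (1.1) reads, up to $O(\epsilon)$,
$$(\vartheta+\partial_{\Omega^1}p+\dot\psi)_i=(J\psi-\mathcal SY)_i-\frac1N\sum_j\Big(\kappa^2_{ij}\sin(a_{ij}+\alpha)+\kappa^1_{ij}\cos(a_{ij}+\alpha)p_{ij}-\tfrac12\kappa^0_{ij}\sin(a_{ij}+\alpha)p_{ij}^2\Big).$$
For $j\in I_\nu$ with $\nu\ne\mu$, equation (A.2) turns the summand into
$$-\Delta_{\mu\nu}^{-1}\Big(\partial_\Omega\big(\kappa^2_{ij}\cos(a_{ij}+\alpha)\big)+\big(\partial_{\Omega^1}\kappa^1_{ij}+\kappa^1_{ij}\big)\cos(a_{ij}+\alpha)\Big).$$
Up to $O(\epsilon)$, its average depends only on $\mu$ and $\nu$. The off-diagonal blocks of $Y$ and the diagonal block of $\kappa^2$ contribute $O(\epsilon)$ to the average. Inserting (A.11), we find, modulo constant vectors and $O(\epsilon)$,
$$B_\mu[\zeta]=(J_\mu+B_\mu)[\psi]+\mathcal F,\qquad\mathcal F_i=-\frac{n_\mu}2\big\langle(\cos\gamma-\cos(2a_{ij}+\sigma))[p_{ij}^2]\big\rangle_j.$$
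The range of $J_\mu+B_\mu$ is $H$, and $B_\mu=\frac{n_\mu}2\sin\gamma$ on the range of $\Pi$. Hence
$$[\zeta^\mu]=\frac2{n_\mu\sin\gamma}\,\Pi\mathcal F+O(\epsilon).\tag{A.12}$$

It remains to compute $\Pi\mathcal F$. By (3.1),
$$[p_{ij}^2]=\tfrac12\sum_\nu|p_i^{\mu\nu}-p_j^{\mu\nu}|^2+O(\epsilon).$$
On $H$ we have $2\mathrm i\Delta_{\mu\nu}-J_\mu=\frac{n_\mu}2(m_\nu+Q_\mu)$, and (2.2) gives
$$(m_\nu+Q_\mu)(\xi_\nu E+Z_4\bar E)=2\mathrm ie^{\mathrm i\sigma}\big(m_\nu^2+m_\nu\sin\sigma+\tfrac14(1-R_4^2)\big)E.$$
So, for antipodal $\nu$, the vector $p^{\mu\nu}$ is $u=\xi_\nu E+Z_4\bar E$ times a scalar of modulus $c_\nu$. We have
$$\langle u\rangle=\langle E\rangle=0,\qquad\langle\bar E\bar u\rangle=(\bar\xi_\nu+1)\bar Z_4,\qquad\langle\bar Eu\rangle=\xi_\nu+R_4^2.$$
Expanding the squares and working modulo $\ker\Pi$ gives
$$\langle|u_i-u_j|^2\rangle_j\equiv2\operatorname{Re}(\xi_\nu\bar Z_4E_i^2),$$
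$$\langle\cos(2a_{ij}+\sigma)|u_i-u_j|^2\rangle_j\equiv-\operatorname{Re}\big(e^{\mathrm i\sigma}(|\xi_\nu|^2+2\xi_\nu+R_4^2)\bar Z_4E_i^2\big).$$
Thus $\Pi\mathcal F=-\frac{n_\mu}4\Pi\operatorname{Re}(\Lambda_\mu\bar Z_4E^2)+O(\epsilon)$, and (A.12) becomes $[\zeta^\mu]=W^\mu(a)+O(\epsilon)$. On all other clusters $\zeta$ vanishes.

Modulo rotations we have shown that
$$a(t+\epsilon^{-2})=a(t)+\epsilon W(a(t))+O(\epsilon^2).$$
This is an Euler scheme with step $\epsilon$ for the smooth, rotation-invariant field $W$. The discrete Gronwall inequality gives the error $O(\epsilon)$ after $s_0/\epsilon$ steps. In particular $a(t)$ stays in $\mathcal U$. ∎

### A.6. Proof of Theorem 4.1

By Lemma A.1(c), every initial value within $\delta$ of $x_\epsilon(a^*)$ has the form $X(a,w)$ with $|a-a^*|+|w-\Psi(a)|\le C\delta$. Follow the solution of (A.3), and put $d=(d_z,d_y)=w-\Psi(a)$.

The function $\Psi(a(t))$ is Lipschitz in $t$. At each time, $\dot a$ differs by $O(|d|)$ from its value on the invariant graph. By (A.10), $\frac d{dt}\Psi(a(t))$ therefore differs by $O(\epsilon^2|d|)$ from the right side of the $w$-equation at $(a,\Psi(a))$, for almost every $t$. Hence
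$$\dot d_z=Jd_z+O\big((\epsilon+|d|)|d|\big),\qquad\dot d_y=\epsilon\Big(Ad_y-\mathcal Cd_z+O\big((\epsilon+|d|)|d|\big)\Big),\tag{A.13}$$
$$|P\dot a|\le C\epsilon\big(|d|+\|\Psi\|\big).\tag{A.14}$$

For a hyperbolic matrix $F$ with stable and unstable spectral projections $P_s,P_u$, define the seminorms
$$|v|_s=\|e^{tF}P_sv\|_{L^2(0,\infty)},\qquad|v|_u=\|e^{-tF}P_uv\|_{L^2(0,\infty)}.$$
Use them with $F=J(a)$ for $d_z$ and with $F=A(a)$ for $d_y$. By compactness there is $c>0$ such that, along $\dot v=Fv$, the first seminorm decays and the second grows at rate at least $4c$. Put
$$\mathcal N_s=\max(\Theta|d_z|_s,|d_y|_s),\qquad\mathcal N_u=\max(\Theta|d_z|_u,|d_y|_u),\qquad\mathcal N=\max(\mathcal N_s,\mathcal N_u).$$

First choose $\Theta$ large, so that $|\mathcal Cd_z|\le C\mathcal N/\Theta$ is small compared with $c\mathcal N$. Then take $\epsilon$ and $\rho$ small and assume $|d|\le\rho$. The seminorms are invariant under rotations and Lipschitz in $a$, so their variation is controlled by (A.14). All error terms together then change the derivatives of the $z$-entries of $\mathcal N$ by at most $c\mathcal N$, and those of the $y$-entries by at most $c\epsilon\mathcal N$. Consequently, almost everywhere,
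$$\dot{\mathcal N}_s\le-c\epsilon\mathcal N_s\ \text{ if }\mathcal N_s\ge\tfrac12\mathcal N,\qquad\dot{\mathcal N}_u\ge c\epsilon\mathcal N_u\ \text{ if }\mathcal N_u\ge\tfrac12\mathcal N.\tag{A.15}$$

(i) Stability is locally constant among hyperbolic patterns, so $\mathcal N_u=0$ along the solution. For small $\delta_0$, (A.15) gives $|d(t)|\le C\delta e^{-c\epsilon t}<\rho$ as long as $a(t)\in\mathcal U$. Integrating (A.14) gives the second estimate in (4.1). After decreasing $c$ and $\delta_0$, that estimate keeps $a(t)$ in $\mathcal U$ for $t\le c\epsilon^{-3}$.

(ii) If no splay cluster has more than three oscillators, then $\dim\Sigma=M$, and $a(t)$ stays in $a^*+\mathbb T^M$. For splay type, $\Psi=0$, so (A.14) bounds the total displacement of the pattern by $C\delta$. In that case $\dot a-\omega_\epsilon=O(|d|)$ also decays exponentially. Hence $a(t)-\omega_\epsilon t$ converges exponentially, and $x(t)$ approaches a single explicit solution.

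(iii) Start at $a^*$ with $\mathcal N_s=0$ and with $\mathcal N_u$ a small fixed multiple of $\delta$. By (A.15), the ratio $\mathcal N_u/\mathcal N_s$ increases whenever it lies in $[1,2]$. So $\mathcal N_u\ge\mathcal N_s$ persists, and $\mathcal N_u$ grows at rate at least $c\epsilon$. Within time $C\epsilon^{-1}|\log\delta|$, either $a$ reaches $\partial\mathcal U$ or $|d|$ reaches $\rho$.

In the first case, $x$ is at a fixed positive distance from $\mathcal T_\epsilon(a^*)$, provided $\rho$ and $\epsilon$ are small. In the second case, $\mathcal N_u\ge c'\rho$ and
$$x=(a,\kappa^0(a))+(Ud_y+d_z,\,d_y)+O(\epsilon).$$
By Lemma A.1(d), the vectors $d$ for which the middle term is tangent to $\mathcal M_0$ form a subspace of constant dimension, and $\mathcal N_u$ vanishes on it. The normal component of that term is therefore at least $c''\rho$, with $c''$ independent of $\rho$ and $\epsilon$. Thus
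$$\operatorname{dist}(x,\mathcal M_0)\ge c''\rho-C\rho^2-C\epsilon .$$
Since $\mathcal T_\epsilon(a^*)$ lies within $O(\epsilon)$ of $\mathcal M_0$, the claim follows for small fixed $\rho$. ∎
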